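# Strongly convergent hybrid proximal methods in Banach spaces with unbounded regularizing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the regularizing parameters $\lambda_k$ of an inexact hybrid proximal method may grow without losing strong convergence to the solution nearest to the starting point. The theorem of Gárciga Otero and Svaiter requires bounded parameters. We replace this by a divergent series condition depending on the regularizing function, and show that no unbounded growth is admissible for all such functions at once. In $L^p$ spaces of dimension at least two, $1<p<\infty$, with relative errors and a power of the distance to the starting point as regularizing function, a nondecreasing bound $\lambda_k\le\Lambda_k$ guarantees convergence if and only if $\sum\Lambda_k^{-2}=\infty$. The exponent does not depend on $p$. We also give a variant that projects only occasionally, onto a single half-space, and converges strongly under the optimal condition $\sum\lambda_k^{-1}=\infty$. Under compactness and convexity assumptions, it needs neither reflexivity nor differentiability, and it covers classes of monotone problems in $\ell^1$ and $L^1$.

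## 1 Introduction

Convex programs, equilibrium problems and nonlinear boundary value problems can often be written as

$$\text{find } x\in B \text{ such that } 0\in T(x), \tag{1}$$

where $B$ is a real Banach space and $T:B\to\mathcal P(B^*)$ is monotone. The proximal point method [19] replaces (1) by the subproblems

$$0\in T(x)+\lambda_k[f'(x)-f'(x^k)], \tag{2}$$

with $f$ a convex regularizing function. A large $\lambda_k$ makes (2) better conditioned, so it matters how large $\lambda_k$ can be.

Proximal iterates need not converge strongly [12]. Solodov and Svaiter [20] forced strong convergence in Hilbert spaces by projecting $x^0$ onto the intersection of two half-spaces, a construction that goes back to Haugazeau [13]. Gárciga Otero and Svaiter [11, Theorem 4.3] extended this to reflexive spaces. They assume that $f$ is uniformly convex and uniformly smooth on bounded sets, that the errors tend to zero, and that $\{\lambda_k\}$ is bounded. The limit is the Bregman projection of $x^0$ onto the solution set.

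Reflexivity, differentiability and bounded parameters are also assumed in the related results [2, 7, 14, 17] and [6, Theorem 5.3]. Shrinking projection methods [15] ask less of the space, but store all the half-spaces. Anchored iterations, as in [23], form a different family and are not considered here.

For the classical method in Hilbert spaces, Brézis and Lions [4] showed that $\sum\lambda_k^{-2}=\infty$ suffices for weak convergence. The estimates of [20] readily give the same sufficient condition for the hybrid method, and we claim no novelty in the Hilbert case. In $L^p$ with $p<2$, the corresponding estimates lead to the exponent $p/(p-1)$, which blows up as $p\to1$. This raises three questions.

1.) Can the parameters be unbounded under the general hypotheses of [11]?

2.) Must the admissible growth deteriorate with the smoothness of the space?

3.) Can a projection step remove the restrictions on growth, smoothness and reflexivity together?

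For the first question, Theorem 4.3 gives a series condition depending on $f$, and it contains [11, Theorem 4.3]. By Theorem 4.7(b), no unbounded growth works for every $f$.

Our main result, Theorem 4.5, answers the second question. Let $f=\|\cdot-x^0\|^r/r$, $r>1$, on $L^p$ or $W^{m,p}$, $1<p<\infty$, and let the errors be relative. The method converges whenever $\lambda_k\le\Lambda_k$ with $\{\Lambda_k\}$ nondecreasing and $\sum\Lambda_k^{-2}=\infty$. Thus $\lambda_k\sim\sqrt k$ is allowed for every $p$. The condition is sharp in $L^p$ by Theorem 4.7(a). The proof follows the Lagrange multipliers of the projections, and needs second-order smoothness of $f$ only along rays from $x^0$. For $p<2$ we do not know whether $f$ must be centered at $x^0$.

Theorem 4.8 answers the third question, under assumptions A1 and A2 below and with summable absolute errors. A modified method converges as soon as $\sum\lambda_k^{-1}=\infty$. The space may be nonreflexive, and $f$ may be nondifferentiable with a domain that has no interior.

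## 2 Preliminaries

We write $S=T^{-1}(0)$ and $G(T)$ for the graph of $T$. For $\epsilon\ge0$, the relation $v\in T^\epsilon(x)$ means that $\langle w-v,y-x\rangle\ge-\epsilon$ for all $(y,w)\in G(T)$. Arrows denote strong convergence, and $a\asymp b$ means that $a/b$ lies between two positive constants.

Let $f:B\to\mathbb R\cup\{\infty\}$ be convex, with a subgradient at $x^0$. After translating and subtracting an affine function, we assume throughout that

$$x^0=0,\qquad f\ge0,\qquad f(0)=0 .$$

Then $f(x)$ is the Bregman distance from $x$ to $x^0$, and the Bregman projection $\hat x$ of $x^0$ is the minimizer of $f$ on $S$. Put $\rho^*=\inf_Sf\in[0,\infty]$.

For $y,z\in\operatorname{dom}f$ and $\xi\in B^*$, define the nonnegative quantities

$$\Gamma(y,\xi)=f(y)+f^*(\xi)-\langle\xi,y\rangle,\qquad \Delta(y,z)=f(y)+f(z)-2f\big(\tfrac{y+z}2\big).$$

The Fenchel–Young inequality at the midpoint gives

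$$\Delta(y,z)\le\Gamma(y,\xi)+\Gamma(z,\xi). \tag{3}$$

For an affine function $L=L(0)-\langle\xi,\cdot\rangle$, let $\Phi(L)=\inf(f+L)=L(0)-f^*(\xi)$. When this is finite,

$$f(y)+L(y)=\Phi(L)+\Gamma(y,\xi). \tag{4}$$

If $f$ is differentiable at $x$, then $\Gamma(y,f'(x))$ is the Bregman distance $D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$.

By the *standard setting* we mean that of [11]. The space is reflexive, $T$ is maximal monotone, and $f$ is finite, strictly convex, lower semicontinuous and Gâteaux differentiable, with the following properties.

**H1:** Each function $D_f(x,\cdot)$ has bounded level sets.

**H2:** If $\{z^k\}$ is bounded and $D_f(y^k,z^k)\to0$, then $y^k-z^k\to0$.

**H3:** $f'$ is uniformly continuous on bounded sets.

By H3, $f$ and $f'$ are bounded on bounded sets. By H2 and convexity, for all $M,t>0$ there is $\nu(M,t)>0$ such that

$$D_f(y,x)\ge\nu(M,t)\|y-x\|\quad\text{if }\|x\|\le M,\ \|y-x\|\ge t. \tag{5}$$

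In particular, $f$ has bounded level sets. For the main result we add two conditions. The first says that the symmetry coefficient of [1] is positive.

**H4:** There is $\kappa$ such that $D_f(x,y)\le\kappa D_f(y,x)$ for all $x,y$.

**H5:** For each $M$ there is $C$ such that $\Delta((1+t)x,(1-t)x)\le Ct^2$ for $\|x\|\le M$ and $|t|\le1$.

**Lemma 2.1.** *Let $B$ be a closed subspace of an $L^p$ space, $1<p<\infty$, for instance $W^{m,p}(\Omega)$ with its usual $p$-norm. For $r>1$, the function $f_r=\|\cdot\|^r/r$ satisfies H1–H5.*

*Proof.* H1–H3 hold because $B$ is uniformly convex and uniformly smooth [11, Section 2]. H5 follows from $(1+t)^r+(1-t)^r-2=O(t^2)$.

Let $d_r$ be the Bregman distance of $|\cdot|^r/r$ on $\mathbb R$. The ratio $d_r(a,b)/d_r(b,a)$ is homogeneous of degree zero and continuous off the diagonal. It tends to $1$ at the nonzero points of the diagonal, so it is bounded. Integration gives H4 for $r=p$. For general $r$ and $x,y\ne0$,

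$$D_{f_r}(y,x)=d_r(\|y\|,\|x\|)+\|x\|^{r-1}\|y\|\,D_{f_p}\big(y/\|y\|,\,x/\|x\|\big),$$

and the last factor is at most $2$. If $1/2\le\|y\|/\|x\|\le2$, exchanging $x$ and $y$ changes each term by a bounded factor. Otherwise, and also if one of the points is zero, both distances are comparable to $\max\{\|x\|,\|y\|\}^r$. ∎

For the modified method, $B$ is any Banach space and $T$ is monotone. We assume only the following.

**A1:** There is a subspace $Y\subset B^*$ separating points such that the sets $\{f\le\rho\}$ are $\sigma(B,Y)$-compact. For each $x\in\operatorname{dom}f\setminus S$ there is $(y,w)\in G(T)$ with $y\in\operatorname{dom}f$, $w\in Y$ and $\langle w,x-y\rangle>0$.

**A2:** If $f(z^k)\le\rho<\infty$ and $\Delta(y^k,z^k)\to0$, then $\operatorname{dist}(y^k,\{f\le\rho\})\to0$. If moreover $z^k=z$ for all $k$, then $y^k\to z$.

Under A1, $S\cap\operatorname{dom}f$ is the intersection of $\operatorname{dom}f$ with a family of $\sigma(B,Y)$-closed half-spaces. So $\hat x$ exists when $\rho^*<\infty$, and A2 makes it unique.

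**Lemma 2.2.** *A1 and A2 hold in each of the following cases.*

*a) The standard setting.*

*b) $B$ is reflexive with a locally uniformly convex norm, $f=\|\cdot\|^2/2$, and $T$ is maximal monotone.*

*c) $T=V+N_{\operatorname{dom}f}$, where $N$ is the normal cone and $V:\operatorname{dom}f\to Y$ is monotone and weak$^*$ continuous along segments, and either*

- *$B=\ell^1$, $Y=c_0$ and $f=(\|\cdot\|_1^2+\|\cdot\|_2^2)/2$, or*
- *$B=L^1$ of a probability space, $Y=L^\infty$ and, before translation, $x^0=1$, with $f(x)=\int x\log x$ on probability densities and $f=\infty$ elsewhere.*

Every reflexive space has a norm as in b) [22]. The compactness and convergence properties of the entropy go back to [3].

*Proof.* The level sets are compact by reflexivity, by Alaoglu's theorem, or by the Dunford–Pettis theorem. In a) and b), the rest of A1 is maximality. In c), if $x\in\operatorname{dom}f\setminus S$, then $\langle Vx,u-x\rangle<0$ for some $u\in\operatorname{dom}f$. Take $y=x+t(u-x)$ and $w=Vy$, with $t>0$ small.

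Consider A2. In a), suppose $\|y^k-z^k\|\ge t>0$ along a subsequence. Moving $y^k$ towards $z^k$ does not increase $\Delta$, so we may assume equality. With $m^k$ the midpoint, $\Delta(y^k,z^k)=D_f(y^k,m^k)+D_f(z^k,m^k)\to0$, contrary to H2.

In b), the first part of A2 follows from $4\Delta(y,z)\ge(\|y\|-\|z\|)^2$, and the second is local uniform convexity. The first part in $\ell^1$ is the same. For the second, $y^k\to z$ in $\ell^2$ and $\|y^k\|_1\to\|z\|_1$, hence $y^k\to z$ in $\ell^1$. In $L^1$, Pinsker's inequality gives $4\Delta(y,z)\ge\|y-z\|_1^2$. ∎

## 3 The algorithms

Fix $\sigma\in[0,1)$, tolerances $\eta_k\ge0$ and parameters $\lambda_k>0$, and put $c_k=1/\lambda_k$. A *proximal step* from $\xi^k\in B^*$ finds $\tilde x^k\in\operatorname{dom}f$, $\epsilon_k\ge0$ and $v^k\in T^{\epsilon_k}(\tilde x^k)$ such that

$$E_k:=\Gamma(\tilde x^k,\xi^k-c_kv^k)+c_k\epsilon_k\le\sigma\Gamma_k+\eta_k,\qquad\text{where }\Gamma_k:=\Gamma(\tilde x^k,\xi^k). \tag{6}$$

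This is the relative criterion of [21], with an enlargement and an absolute term added. The step is exact when $E_k=0$. It produces the affine function

$$\ell_k(x)=\langle v^k,x-\tilde x^k\rangle-\epsilon_k,$$

which satisfies

$$\ell_k(y)\le\langle w,y-\tilde x^k\rangle\quad\text{for all }(y,w)\in G(T). \tag{7}$$

In particular, $\ell_k\le0$ on $S$. The first algorithm is that of [11], with the errors measured by (6). We use it in the standard setting.

**Algorithm I:**

1. Start from $x^0=0$.
2. Given $x^k$, make a proximal step from $\xi^k=f'(x^k)$.
3. Put $L_k(x)=\langle\xi^k,x^k-x\rangle$, $H_k=\{\ell_k\le0\}$ and $W_k=\{L_k\le0\}$. Let $x^{k+1}$ minimize $f$ on $H_k\cap W_k$.

The constraints in step 3 are affine, so there are Lagrange multipliers $\alpha_k,\beta_k\ge0$ with $\xi^{k+1}=\alpha_k\xi^k-\beta_kv^k$. Together with complementarity, this gives

$$L_{k+1}=\alpha_kL_k+\beta_k\ell_k. \tag{8}$$

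Thus $W_k$ is a surrogate for the earlier half-spaces, as in [5]. The second algorithm updates the surrogate directly.

**Algorithm II:**

1. Start from $L_0=0$.
2. Given $L_k=L_k(0)-\langle\xi^k,\cdot\rangle$, make a proximal step from $\xi^k$. Put $\tilde L_k=L_k+c_k\ell_k$ and $t_k=c_0+\dots+c_k$.
3. Let $\theta_k$ maximize $\Phi(\theta\tilde L_k)$ over $\theta\in[0,1]$. If $\Phi(\theta_k\tilde L_k)>\Phi(\tilde L_k)+1/t_k$, set $L_{k+1}=\theta_k\tilde L_k$. Otherwise set $L_{k+1}=\tilde L_k$.

The maximum exists by upper semicontinuity. We call the first alternative a *projection step*, because $\theta_k$ is then the multiplier for projecting $x^0$ onto $\{\tilde L_k\le0\}$. For $f=\|\cdot\|^2/2$ the function being maximized is quadratic in $\theta$, so step 3 is explicit.

**Proposition 3.1.** *a) In the standard setting with $S\ne\emptyset$, Algorithm I is well defined.*

*b) Let $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. An exact proximal step exists from every $\xi\in B^*$ in cases a) and b) of Lemma 2.2. In case c) one exists from every $\xi\in Y$, with $v\in Y$. Hence Algorithm II can be carried out.*

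*Proof.* a) Subproblem (2) is solvable when $S\ne\emptyset$ and H1 holds [11, Lemma 2.1]. By (8) and induction, $S\subset H_k\cap W_k$. So $x^{k+1}$ exists and is unique.

b) In the first two cases, $T+\lambda\partial f$ is maximal monotone by the sum theorem [18]. It is coercive, hence onto.

In the third case we use the Minty–Browder argument. Put $\varphi=\lambda(f-\xi)$. For $y\in\operatorname{dom}f$, the set

$$K_y=\{x:\langle Vy,x-y\rangle+\varphi(x)\le\varphi(y)\}$$

is $\sigma(B,Y)$-compact. If $x=\sum\mu_iy_i$ is a convex combination, then $\sum\mu_i\langle Vy_i,x-y_i\rangle\le\sum\mu_i\langle Vx,x-y_i\rangle=0$. By convexity of $\varphi$, $x$ belongs to some $K_{y_i}$. Fan's lemma [9] says that compact sets with this covering property have a common point $\tilde x$. Taking $y=\tilde x+t(u-\tilde x)$ with $u\in\operatorname{dom}f$ and $t\downarrow0$ gives $-V\tilde x\in\partial\varphi(\tilde x)$. This is an exact step with $v=V\tilde x$. ∎

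## 4 Convergence analysis

For both algorithms put $\rho_k=\Phi(L_k)$ and $g_k=\rho_{k+1}-\rho_k$. Each $L_k$ is a nonnegative combination of the $\ell_j$. Hence $L_k\le0$ on $S$ and $\rho_k\le\rho^*$. In Algorithm I we also have $\rho_k=f(x^k)$ and, by (4),

$$0\le D_f(x^{k+1},x^k)=g_k+L_k(x^{k+1})\le g_k. \tag{9}$$

**Lemma 4.1.** *a) $\Phi(L_k+c_k\ell_k)=\rho_k+\Gamma_k-E_k\le\rho_{k+1}$. In particular, $(1-\sigma)\Gamma_k\le g_k+\eta_k$.*

*b) If $f$ is finite, $y\in B$, $|t|\le1$ and $h=t(y-\tilde x^k)$, then*

$$-t\,c_k\,\ell_k(y)\le\Gamma_k+E_k+\Delta(\tilde x^k+h,\tilde x^k-h).$$

*Proof.* a) For the equality, apply (4) at $\tilde x^k$ to $L_k$ and to $L_k+c_k\ell_k$, and subtract. The inequality holds by construction in Algorithm II. In Algorithm I it follows from $(L_k+c_k\ell_k)(x^{k+1})\le0$.

b) Write $\zeta=\xi^k-c_kv^k$. By the definition of $f^*$,

$$\Gamma_k\ge f(\tilde x^k)-f(\tilde x^k-h)-\langle\xi^k,h\rangle,\qquad \Gamma(\tilde x^k,\zeta)\ge f(\tilde x^k)-f(\tilde x^k+h)+\langle\zeta,h\rangle .$$

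Add these, and use $\langle v^k,h\rangle=t(\ell_k(y)+\epsilon_k)$ and $t\le1$. ∎

The next proposition shows that either method can fail only if one point satisfies all the late inequalities $\ell_k\le0$ with a fixed margin.

**Proposition 4.2.** *Consider an infinite run of Algorithm I with $\eta_k\to0$, or of Algorithm II under A1 and A2 with $\sum\eta_k<\infty$ and $t_k\to\infty$. Then $\rho_k$ has a limit $\rho\le\rho^*$. If $\rho<\infty$, then $\Gamma_k\to0$ and one of the following holds.*

*(i) $\rho=\rho^*$ and $\tilde x^k\to\hat x$. In Algorithm I, also $x^k\to\hat x$.*

*(ii) $\rho<\rho^*$, and there are $\bar y\in\operatorname{dom}f$, $\gamma>0$ and $m\ge1$ such that $\ell_k(\bar y)\le-\gamma$ for all $k\ge m$.*

*Proof.* The limit exists by (9) in Algorithm I. In Algorithm II it exists because $\rho_k+\sum_{j<k}\eta_j$ is nondecreasing. If it is finite, Lemma 4.1(a) gives $\Gamma_k\to0$.

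Suppose $\rho=\rho^*$. By (4), $\Gamma(\hat x,\xi^k)\le\rho^*-\rho_k\to0$. Then (3) and A2 give $\tilde x^k\to\hat x$. The same argument applies to $x^k$ in Algorithm I, since $\Gamma(x^k,\xi^k)=0$.

Suppose now that $\rho<\rho'<\rho^*$, and let $K=\{f\le\rho'\}$. There are points $z^k$ with

$$f(z^k)+\max\{L_k(z^k),0\}\le\rho_k+o(1).$$

In Algorithm I take $z^k=x^k$. In Algorithm II, the function $f(x)+\theta L_k(x)$ is convex in $x\in\operatorname{dom}f$ and affine in $\theta\in[0,1]$. The minimax theorem [8] and step 3 therefore give

$$\inf\big(f+\max\{L_k,0\}\big)=\max_{0\le\theta\le1}\Phi(\theta L_k)\le\rho_k+1/t_{k-1}.$$

Thus $z^k\in K$ for large $k$, and $\Gamma(z^k,\xi^k)\to0$ by (4). From (3) and A2 we obtain $\operatorname{dist}(\tilde x^k,K)\to0$.

The set $K$ does not meet $S$. By A1 and compactness, there are finitely many pairs $(y_i,w_i)$, $1\le i\le n$, as in A1, such that $\max_i\langle w_i,x-y_i\rangle>0$ on $K$. The image of $K$ under $x\mapsto(\langle w_i,x-y_i\rangle)_i$ is then a compact convex set disjoint from $-\mathbb R^n_+$. Separation yields convex weights $\mu_i$ and $\gamma>0$ with

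$$\sum_i\mu_i\langle w_i,x-y_i\rangle\ge2\gamma\qquad(x\in K).$$

The left side is Lipschitz in $x$, so it is at least $\gamma$ at $\tilde x^k$ for large $k$. By (7), the point $\bar y=\sum\mu_iy_i$ satisfies (ii). ∎

### 4.1 Strong convergence of Algorithm I

When $\rho<\infty$, the sequences $\{x^k\}$, $\{\tilde x^k\}$ and $\{\xi^k\}$ are bounded, by (5) and H3. Define

$$\omega_M(t)=\sup_{\|x\|\le M,\ \|h\|\le t}\Delta(x+h,x-h),\qquad \psi_M(s)=\sup_{0\le t\le1}\{st-\omega_M(t)\}.$$

By H3, $\omega_M(t)=o(t)$ as $t\downarrow0$. So $\psi_M$ is nondecreasing and positive on $(0,\infty)$.

**Theorem 4.3.** *In the standard setting, let $S\ne\emptyset$ and $\eta_k\to0$. Suppose that*

$$\sum_k\Big[\frac{1-\sigma}2\,\psi_M(s/\lambda_k)-\eta_k\Big]_+=\infty\qquad\text{for all }M,s>0. \tag{10}$$

*Then the sequences $\{x^k\}$ and $\{\tilde x^k\}$ of Algorithm I converge strongly to $\hat x$.*

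*Proof.* Assume alternative (ii) of Proposition 4.2. Let $M\ge1$ bound $\|\tilde x^k\|$ and $\|\bar y-\tilde x^k\|$. Apply Lemma 4.1(b) with $y=\bar y$ and all $t\in[0,1/M]$. With (6) and Lemma 4.1(a), this gives, for large $k$,

$$\psi_M(\gamma c_k/M)\le\Gamma_k+E_k\le\frac2{1-\sigma}(g_k+\eta_k).$$

Since $g_k\ge0$ and $\sum g_k<\infty$, this contradicts (10). ∎

**Remark.** This contains [11, Theorem 4.3]. There $\{\lambda_k\}$ is bounded, and the error $e^k=v^k+\lambda_k[f'(\tilde x^k)-f'(x^k)]$ satisfies

$$\langle e^k,\tilde x^k-x^k\rangle+\epsilon_k\le\lambda_kD_f(\tilde x^k,x^k),\qquad(c_ke^k,\epsilon_k)\to0 .$$

The proof of [11, Proposition 4.2] shows that $\{x^k\}$ is then bounded and $\tilde x^k-x^k\to0$. Hence $c_k\epsilon_k\to0$. By (5), for large $k$,

$$\Gamma(\tilde x^k,\xi^k-c_kv^k)=\sup_y\{\langle c_ke^k,\tilde x^k-y\rangle-D_f(y,\tilde x^k)\}\le\|c_ke^k\|.$$

So (6) holds with $\sigma=0$ and $\eta_k\to0$ for all large $k$, which is all that the proof above uses. Condition (10) holds because $\{\lambda_k\}$ is bounded.

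With $\eta_k=0$ and $f'$ Lipschitz on bounded sets, (10) follows from $\sum\lambda_k^{-2}=\infty$. For $\|\cdot\|_p^p/p$ with $p<2$, it amounts to $\sum\lambda_k^{-p/(p-1)}=\infty$. To improve on this we use the multipliers in (8).

**Lemma 4.4.** *Assume the standard setting, H4, H5 and $\eta_k=0$. Let $\lambda_k\le\Lambda_k$ with $\{\Lambda_k\}$ nondecreasing. Suppose that $\rho<\infty$ and that no $x^k$ lies in $S$. Then there is a constant $C$ such that, whenever $1\le m<n$ and real numbers $P_k$ satisfy*

$$P_{k+1}\ge\alpha_kP_k+\beta_k\qquad(m\le k<n),$$

*we have*

$$\sum_{k=m}^{n-1}\Lambda_k^{-2}\le C(\bar P+\bar P^2),\qquad\text{where }\bar P=\max_{m\le k\le n}|P_k|.$$

*Proof.* Constants below may depend on the run, but not on $k$, $m$, $n$ or the $P_k$. We have $\Gamma_k>0$. Otherwise $\tilde x^k=x^k$ and $E_k=0$, so $v^k=0$ and $\epsilon_k=0$, and $x^k\in S$ by maximality. Consequently $g_k\ge(1-\sigma)\Gamma_k>0$.

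*Step 1: consequences of H4.* Since

$$\langle f'(x),x\rangle=D_f(x,0)+D_f(0,x)\ge(1+1/\kappa)f(x),$$

we have $f(tx)\ge t^{1+1/\kappa}f(x)$ for $t\ge1$. With (5), this shows that $f$ is supercoercive, so $f'$ is onto. Next, for $z=(x+y)/2$,

$$D_f(x,y)+D_f(y,x)=2\langle f'(x)-f'(z),x-z\rangle+2\langle f'(y)-f'(z),y-z\rangle\le2(1+\kappa)\Delta(x,y).$$

By (3) and H4 we obtain a quasi-triangle inequality, of a kind known in Monge–Ampère theory [10]:

$$D_f(x,y)\le2\kappa(1+\kappa)\,[D_f(u,x)+D_f(u,y)]\qquad(u\in B). \tag{11}$$

*Step 2: the size of $\beta_k$.* Let $\delta_k=\ell_k(x^k)$, and choose $y^k$ with $f'(y^k)=\xi^k-c_kv^k$. Apply (4) at $x^k$ to $L_k+c_k\ell_k$ and to $L_{k+1}$. By Lemma 4.1(a) and (8),

$$c_k\delta_k=\Gamma_k-E_k+D_f(x^k,y^k),\qquad \beta_k\delta_k=g_k+D_f(x^k,x^{k+1}).$$

By (11) with $u=\tilde x^k$, $D_f(x^k,y^k)\le4\kappa(1+\kappa)\Gamma_k$. Hence $c_k\delta_k\asymp\Gamma_k$. By H4 and (9), $\beta_k\delta_k\asymp g_k$. Therefore $\beta_k/c_k\asymp g_k/\Gamma_k$, and so

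$$\beta_k\ge c_k/C,\qquad \beta_k\Gamma_k\le Cc_kg_k. \tag{12}$$

*Step 3: the radial direction.* Lemma 4.1(b) with $y=0$, together with H5, gives

$$|t|\,c_k|\ell_k(0)|\le2\Gamma_k+Ct^2\qquad(|t|\le1).$$

Taking $t^2=\Gamma_k/\sup_j\Gamma_j$ yields $c_k^2\ell_k(0)^2\le C\Gamma_k$. By (12),

$$\beta_k\,\ell_k(0)^2\le C\Lambda_kg_k. \tag{13}$$

*Step 4: elimination of $\alpha_k$.* Let $s_k=L_k(0)=\langle\xi^k,x^k\rangle$. This sequence is bounded, and (4) gives $s_k\ge\rho_k\ge\rho_1>0$ for $k\ge1$. By (8), $s_{k+1}=\alpha_ks_k+\beta_k\ell_k(0)$. Hence the quotients $\pi_k=P_k/s_k$ satisfy

$$s_{k+1}(\pi_{k+1}-\pi_k)\ge\beta_k\big(1-\pi_k\ell_k(0)\big)\ge\frac{\beta_k}2\big(1-\pi_k^2\ell_k(0)^2\big).$$

Insert (12) and (13), and divide by $s_{k+1}\Lambda_k$. This gives

$$\frac1{C\Lambda_k^2}\le\frac{\pi_{k+1}-\pi_k}{\Lambda_k}+C\bar P^2g_k .$$

Now sum over $m\le k<n$. Since $1/\Lambda_k$ is nonincreasing, summation by parts bounds the first sum on the right by $2\max|\pi_k|/\Lambda_m\le C\bar P$. Finally, $\sum g_k\le\rho$. ∎

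**Theorem 4.5.** *In the standard setting, let $S\ne\emptyset$ and let $f$ satisfy H4 and H5, as the functions of Lemma 2.1 do. Let $\eta_k=0$ and $\lambda_k\le\Lambda_k$, where $\{\Lambda_k\}$ is nondecreasing and*

$$\sum_k\Lambda_k^{-2}=\infty .$$

*Then the sequences $\{x^k\}$ and $\{\tilde x^k\}$ of Algorithm I converge strongly to $\hat x$.*

*Proof.* Assume alternative (ii) of Proposition 4.2. No $x^k$ lies in $S$, because $f(x^k)\le\rho<\rho^*$. The numbers $P_k=-L_k(\bar y)/\gamma$ are bounded. By (8), they satisfy $P_{k+1}\ge\alpha_kP_k+\beta_k$ for $k\ge m$. Lemma 4.4 gives $\sum\Lambda_k^{-2}<\infty$, a contradiction. ∎

The lemma also bounds the ergodic residuals, in the sense of [16], with an exponent independent of $p$. By (8), $L_k=\sum_{j<k}a_{kj}\ell_j$ with $a_{kj}\ge0$. Let $A_k=\sum_ja_{kj}$, and let $\bar x^k$ and $\bar v^k$ be the averages of the $\tilde x^j$ and the $v^j$ with weights $a_{kj}/A_k$.

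**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, let $\{\lambda_k\}$ be bounded and suppose that no $x^k$ lies in $S$. Then $\bar v^k\in T^{\bar\epsilon_k}(\bar x^k)$ with $\bar\epsilon_k=|L_k(\bar x^k)|/A_k$, and*

$$\min_{1\le k\le n}\big(\|\bar v^k\|+\bar\epsilon_k\big)=O(n^{-1/2}),$$

*with a constant that may depend on the run.*

*Proof.* Averaging (7) gives $\langle w-\bar v^k,y-\bar x^k\rangle\ge L_k(\bar x^k)/A_k$ for $(y,w)\in G(T)$, which is the inclusion. Since $\bar v^k=-\xi^k/A_k$, both residuals are $O(1/A_k)$. Lemma 4.4 with $P_k=A_k$ shows that $\max_{k\le n}A_k\ge\sqrt n/C$. ∎

### 4.2 Sharpness of the growth conditions

**Theorem 4.7.** *Let $\{\Lambda_k\}$ be positive and nondecreasing. In each case below there are a polyhedral convex function $G$ having minimizers and parameters $0<\lambda_k\le\Lambda_k$ such that Algorithm I for $T=\partial G$, with exact steps, converges to a point outside $S$.*

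*a) $\sum\Lambda_k^{-2}<\infty$, $B$ is an $L^p$ space of dimension at least two, and $f=\|\cdot\|^r/r$, with $1<p,r<\infty$.*

*b) $\Lambda_k\to\infty$, $B=\mathbb R^2$, and $f$ is a suitable function, depending on $\{\Lambda_k\}$, that satisfies H1–H3.*

*Proof.* We construct iterates that zigzag across a line. For small $\tau>0$ and $k\ge1$, put

$$d_k=\tau\Big(2^{-k}+\max_{1\le j\le k}2^{j-k}/\Lambda_j\Big).$$

This sequence decreases strictly to zero, with $d_{k+1}\ge d_k/2$ and $d_k\ge\tau/\Lambda_k$. In case a) it is square summable, and we set $u_k=d_k$. In case b) we set $u_k=\tau2^{-k}\le d_k$ and $p=r=2$. In Steps 1 and 2, implied constants are independent of $k$ and $\tau$.

*Step 1: the iterates.* On $\mathbb R^2$ let

$$f_0(h,s)=\frac1r\Big(\frac{|h+s|^p+|h-s|^p}2\Big)^{r/p}.$$

For $h>0$ and $0<u<1$, its gradient at $h(1,\pm u)$ is a positive multiple of $(1,\pm w(u))$, where

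$$w(u)=\frac{(1+u)^{p-1}-(1-u)^{p-1}}{(1+u)^{p-1}+(1-u)^{p-1}}.$$

The function $w$ is increasing and $w(u)\asymp u$. Put $w_k=w(u_k)$, and define

$$h_1=1,\qquad h_{k+1}(1-w_ku_{k+1})=h_k(1+w_ku_k),\qquad x^k=h_k\big(1,(-1)^ku_k\big).$$

For small $\tau$ we have $h_{k+1}-h_k\asymp u_k^2$ and $h_k\uparrow\bar h\le2$. Write $\xi^k=f_0'(x^k)=a_k(1,(-1)^kw_k)$. The recursion says exactly that $\langle\xi^k,x^{k+1}-x^k\rangle=0$. Put $q_k=a_kh_{k+1}w_ku_{k+1}\asymp u_k^2$.

*Step 2: the proximal points.* We find a bounded sequence $\tilde h_k>h_{k+1}$ such that $\mu_k=\partial_hf(\tilde h_k,0)-a_k$ satisfies

$$\mu_k(\tilde h_k-h_{k+1})=q_k,\qquad \mu_k\asymp d_k. \tag{14}$$

In case a), take $f=f_0$. It is even in $s$ and smooth near the positive $h$-axis, so $a_k=h_{k+1}^{r-1}+O(u_k^2)$. For a large constant $C$ and small $\tau$, the function $t\mapsto t\,[(h_{k+1}+t)^{r-1}-a_k]$ is below $q_k$ at $u_k/C$ and above $q_k$ at $Cu_k$. The intermediate value theorem gives (14).

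In case b), $a_k=h_k$ and $\bar h-h_k=O(u_k^2)$. Define $\mu_k=d_k+\bar h-h_k$ and $\tilde h_k=h_{k+1}+q_k/\mu_k$. Then

$$\mu_k=(1+O(\tau))\,d_k,\qquad \tilde h_k-\bar h=(1+O(\tau))\,\frac{u_k^2}{2d_k}.$$

So $\tilde h_k$ decreases strictly to $\bar h$ when $\tau$ is small. Let $\phi(0)=0$, $\phi'(h)=h$ for $h\le\bar h$, and $\phi'(\tilde h_k)=\bar h+d_k$. Let $\phi'$ be affine between consecutive nodes, with slope one beyond $\tilde h_1$. Then $\phi'$ is continuous and strictly increasing.

The function $f(h,s)=\phi(h)+s^2/2$ is continuously differentiable, strictly convex and supercoercive on $\mathbb R^2$, so it satisfies H1–H3. It agrees with $f_0$ near each $x^k$, and (14) holds.

In both cases we now fix $\tau$ so small that $\mu_k\le a_k$ for all $k$.

*Step 3: the run.* Take $\lambda_0=\Lambda_0$, $\tilde x^0=x^1$ and $v^0=-\lambda_0\xi^1$. The projection of $0$ onto $H_0$ is then $x^1$. For a small $b>0$ and $k\ge1$, take

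$$\lambda_k=\frac b{\mu_k},\qquad\tilde x^k=(\tilde h_k,0),\qquad v^k=\lambda_k[\xi^k-f'(\tilde x^k)]=b\Big(-1,\ (-1)^k\frac{a_kw_k}{\mu_k}\Big),$$

with $\epsilon_k=0$ throughout. By (14), $\lambda_k\le\Lambda_k$ if $b$ is small, and $K=\sup_ka_kw_k/\mu_k$ is finite.

Equation (14) also gives $\langle v^k,x^{k+1}-\tilde x^k\rangle=0$, so $x^{k+1}$ lies on the boundaries of both $H_k$ and $W_k$. Since $w_{k+1}\le w_k\le a_kw_k/\mu_k$, the vector $\xi^{k+1}$ is a nonnegative combination of $\xi^k$ and $-v^k$. Hence $x^{k+1}$ minimizes $f$ on $H_k\cap W_k$.

*Step 4: the operator.* Choose $R>\max\{\bar h,\sup_k\tilde h_k\}$. With $L_1(x)=\langle\xi^1,x^1-x\rangle$, define

$$G(h,s)=\max\big\{0,\ \ b(R-h+K|s|),\ \ \lambda_0(L_1(h,s)+q_1)\big\}.$$

For $h\ge h_2$ we have $L_1(h,0)\le L_1(h_2,0)=-q_1$. So the second entry is the largest at $\tilde x^k$ for $k\ge1$, and $v^k\in\partial G(\tilde x^k)$. For small $b$ the third entry is the largest at $x^1$, and $v^0\in\partial G(\tilde x^0)$.

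We have therefore described an exact run for $\partial G$. Its limit is $(\bar h,0)$, while $G(\bar h,0)>0=G(R,0)=\min G$.

To finish a), identify the plane isometrically with the span of two disjointly supported functions in $L^p$. Let $Q$ be a norm-one projection onto this span. By smoothness of the norm, $f'(x)=Q^*f_0'(x)$ on the span. The inclusions and optimality conditions above therefore hold in $L^p$ for $G\circ Q$. ∎

### 4.3 Strong convergence of Algorithm II

The failure just described is caused by projecting at every iteration. Algorithm II avoids it.

**Theorem 4.8.** *Let $B$ be a Banach space and $T$ a monotone operator. Assume A1, A2 and $S\cap\operatorname{dom}f\ne\emptyset$. If*

$$\sum_k\eta_k<\infty\qquad\text{and}\qquad\sum_k\lambda_k^{-1}=\infty,$$

*then $\tilde x^k\to\hat x$ strongly along every infinite run of Algorithm II. If $\sum\lambda_k^{-1}<\infty$, the conclusion fails for some problem on the real line, even with exact steps.*

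*Proof.* Assume alternative (ii) of Proposition 4.2. For $k\ge m$, step 3 gives $L_{k+1}(\bar y)\le\max\{L_k(\bar y),0\}$. Also, by Lemma 4.1(a),

$$\tilde L_k(\bar y)\ge\Phi(\tilde L_k)-f(\bar y)\ge\rho_k-\eta_k-f(\bar y).$$

Hence there is $C$ such that $L_i(\bar y)-\tilde L_j(\bar y)\le C$ for all $i,j\ge m$.

Suppose $m\le i\le j$ and none of the iterations $i,\dots,j-1$ is a projection step. Then $\tilde L_j=L_i+\sum_{k=i}^jc_k\ell_k$, and so

$$\gamma(t_j-t_{i-1})\le C.$$

Since $t_k\to\infty$, there are infinitely many projection steps $k_1<k_2<\dots$ after $m$, and $t_{k_{n+1}}-t_{k_n}\le C/\gamma$. Thus $\sum_n1/t_{k_n}=\infty$. But $g_k\ge-\eta_k$ always, and $g_k\ge1/t_k-\eta_k$ at a projection step. So $\rho_k\to\infty$, a contradiction.

For the last assertion, take $f(x)=x^2/2$ and $T=a\,\partial|\cdot-1|$, with $a>0$ and $a\sum c_k<1$. Exact steps satisfy $|\xi^{k+1}|\le|\tilde x^k|\le|\xi^k|+ac_k$. Hence $\sup_k|\tilde x^k|<1$, while $S=\{1\}$. ∎

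For the entropy in Lemma 2.2(c), the theorem gives convergence in the $L^1$ norm to the solution of maximal entropy, provided that some solution has finite entropy. This solution may vanish on a set of positive measure.

### 4.4 Problems without solutions

**Theorem 4.9.** *Keep the hypotheses for convergence in Theorem 4.3, 4.5 or 4.8, except that $S\cap\operatorname{dom}f=\emptyset$. Then $\rho_k\to\infty$ along every infinite run. In Algorithm I, $\|x^k\|\to\infty$.*

*Proof.* Here $\rho^*=\infty$. If $\rho$ were finite, alternative (ii) of Proposition 4.2 would hold. The three proofs exclude that alternative without using the existence of a solution. In Algorithm I, $f(x^k)=\rho_k$ and $f$ is bounded on bounded sets. ∎
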